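# Identification in Almost Tree-shaped Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural causal model, directed edges carry causal effects and bidirected edges stand for confounding. For unrestricted confounding, complete polynomial-time methods to identify the effects are known only if the directed edges form a tree. We extend the missing cycle method for trees to all acyclic graphs. The cost is exponential only in the number $k$ of directed edges that must be deleted to leave every node with at most one parent. We show that each effect has either infinitely many or at most $2^{k+1}$ complex solutions, and that this bound is attained for every $k$. A randomized algorithm finds the exact number of solutions of every effect, together with identifying formulas, in time $2^{O(k)}n^{O(1)}$ for $n$ variables. It also decides whether total effects are identifiable. Under the randomized exponential time hypothesis, the solutions cannot be counted in time $2^{o(k)}n^{O(1)}$.

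## 1 INTRODUCTION

A linear structural causal model (SCM) describes random variables $V_1,\dots,V_n$ by equations
$$V_v=\sum_{p}\lambda_{pv}V_p+\varepsilon_v ,$$
where the errors have mean zero and covariance matrix $\Omega=(\omega_{uv})$. The model is given by a mixed graph. A directed edge $p\to v$ permits a non-zero direct effect $\lambda_{pv}$, and a bidirected edge $u\leftrightarrow v$ permits a non-zero covariance $\omega_{uv}$. We assume that there is no directed cycle. With $\Lambda=(\lambda_{pv})$, the variables have the covariance matrix
$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}. \tag{1}$$

The *identification problem* is to recover $\Lambda$ from the graph and $\Sigma=(\sigma_{uv})$. For example, in the graph with edges $1\to2\to3$ and $2\leftrightarrow3$, node 1 is an instrumental variable and $\lambda_{23}=\sigma_{13}/\sigma_{12}$. Far-reaching generalizations of this idea include the half-trek criterion (HTC; Foygel et al., 2012), determinantal instruments (Weihs et al., 2018), and auxiliary cutsets (Kumor et al., 2020). All of them miss some identifiable effects. Gröbner bases give a complete method (García-Puente et al., 2010), but their worst-case cost is doubly exponential.

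Van der Zander et al. (2022) turned to graphs whose directed edges form a rooted tree. They proved that a cycle of *missing* bidirected edges yields a quadratic equation for the effects on its nodes. Their algorithm TreeID combines such equations to obtain one or two solutions. They proposed the extension to further graph classes as a topic for future work.

**Our results.** We give such an extension to all acyclic mixed graphs. Define the *excess* of a graph as
$$k=\sum_{v}\max\{0,\ |\mathit{Pa}(v)|-1\}.$$
A tree has excess 0, and adding $k$ directed edges to it gives excess at most $k$. The bidirected edges are always arbitrary.

- Every direct effect has infinitely many or at most $2^{k+1}$ solutions (Theorem 1). For $k=0$ this is the known alternative of one, two, or infinitely many.
- In polynomial time, the problem reduces to independent systems of quadratic equations in at most $\max\{1,2k\}$ unknowns each (Theorem 2). For $k=0$ these are the missing cycle equations.
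- Our main result is a sound and complete randomized algorithm with running time $2^{O(k)}n^{O(1)}$ (Theorem 3). It returns the number of solutions of every direct effect. If that number is finite, it also returns a polynomial whose roots are exactly the solutions. Identifiability of total effects can be decided in the same time (Proposition 1).
- The bound $2^{k+1}$ is attained for every $k$, and the exponent of the running time is optimal up to a constant factor under a standard hypothesis (Theorem 4).

Thus trees with $O(\log n)$ additional edges can be solved completely in polynomial time. Edges that another method has already identified need not be counted in $k$, so the polynomial case also contains all HTC-identifiable graphs.

**Comparison with the state of the art.** For trees, Gupta and Bläser (2024) gave a complete randomized polynomial-time algorithm, which Briefs and Bläser (2025) accelerated to $O(n^3\log^2 n)$. Van der Zander (2027) found a complete graphical criterion that can be evaluated deterministically in time $O(n^2)$. These results need every node to have at most one parent, and they do not cover a single additional edge. For $k=0$, the last algorithm remains preferable to ours.

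Beyond trees, the complete procedure of Tian (2009) restricts the bidirected edges. The general algorithm of Dörfler et al. (2024) uses polynomial space and exponential time. Hollering et al. (2026) find identifying formulas of bounded degree in quasi-polynomial time, but a negative answer does not exclude formulas of higher degree. To our knowledge, no complete polynomial-time algorithm was known even for $k=1$.

## 2 PRELIMINARIES

Let $\mathcal G=(V,D,B)$ be an acyclic mixed graph with $V=\{1,\dots,n\}$, directed edges $D$, and bidirected edges $B$. A pair $uv$ of distinct nodes with $u\leftrightarrow v\notin B$ is a *missing edge*.

We regard the parameters $\theta$ as independent indeterminates. They are $\lambda=(\lambda_e)_{e\in D}$, the $\omega_{vv}$, and the $\omega_{uv}$ with $u\leftrightarrow v\in B$. By (1), each $\sigma_{uv}$ is a polynomial in $\theta$. Put
$$L=\mathbb Q(\theta),\qquad K=\mathbb Q(\sigma_{uv}:u,v\in V)\subseteq L .$$
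Since $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$, we have $L=K(\lambda)$.

For a polynomial $\psi$ in $\theta$, the *degree of identifiability* is
$$|\mathit{ID}(\psi)|=[K(\psi):K]\in\{1,2,\dots,\infty\}.$$
For generic parameters, this is the number of values that $\psi$ takes on the complex parameters with the same $\Sigma$. We call these values the solutions for $\psi$. If there are finitely many, they are the roots of the minimal polynomial of $\psi$ over $K$.

We call $\psi$ *identifiable* if $|\mathit{ID}(\psi)|=1$, that is, if $\psi$ is a rational function of $\Sigma$. This is rational identifiability, and counting complex solutions follows Foygel et al. (2012). For $k=0$ the real and complex counts agree (Section 7.1). In general we do not decide which solutions are real.

A *formula* is a quotient of two arithmetic circuits in the $\sigma_{uv}$ whose denominator is non-zero in $L$. We allow the input to contain a set $D_0\subseteq D$ of edges with known identifying formulas of polynomial size. In that case **the excess $k$ counts only the edges outside $D_0$**. One may always take $D_0=\emptyset$.

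We write $\mathbf 1_v$ for the $v$-th unit vector, $a[v]$ for the $v$-th entry of a vector $a$, and $\langle a,b\rangle=a^T\Sigma b$. For unknowns $x=(x_e)_{e\in D}$, define the *residual vectors*
$$r_v(x)=\mathbf 1_v-\sum_{p\in \mathit{Pa}(v)}x_{pv}\mathbf 1_p,\qquad r_v^*=r_v(\lambda).$$
Then $\langle r_u^*,r_v^*\rangle=\omega_{uv}$, which is zero for a missing edge.

## 3 POLYNOMIAL IDENTITY TESTING

We describe our algorithm as if it could calculate exactly in $L$. An *operation* is an addition, subtraction, multiplication, division, or zero test in $L$. As in TreeID, zero tests are carried out by polynomial identity testing (PIT). We use the fact that the identity of two division-free circuits over $\mathbb Z$, of any degree, can be tested in randomized polynomial time (Schwartz, 1980; Ibarra and Moran, 1983).

**Lemma 1.** *A computation that starts from $\theta$, $0$, and $1$ and performs at most $S$ operations can be simulated in randomized time $(S+n)^{O(1)}$ with error probability at most $2^{-n-1}$.*

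*Proof.* Store each value as a numerator and a denominator, given by two gates of one growing division-free circuit. An arithmetic operation adds a constant number of gates. A zero test is an instance of PIT for the numerator. Repeat each test $O(n+\log S)$ times and apply the union bound. ∎

In particular, the algorithm can test whether the unknown true effects $\lambda$ satisfy a given equation. It uses such tests to make decisions, but $\lambda$ will not occur in the formulas it returns.

## 4 BASIC EQUATIONS AND PRELIMINARY IDENTIFICATIONS

Each missing edge $uv$ gives the equation
$$f_{uv}(x):=\langle r_u(x),r_v(x)\rangle=0. \tag{2}$$
It is known that these equations describe all effects compatible with $\Sigma$ (Foygel et al., 2012). We need the following algebraic form of this fact. Lemmas 2 and 3 are proved in the appendix.

**Lemma 2.** *The $f_{uv}$ generate the ideal of all polynomials in $K[x]$ that vanish at $\lambda$.*

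We first make the number of solutions finite. Let $J$ be the Jacobian matrix of the $f_{uv}$ at $x=\lambda$, with columns indexed by $D$. Choose a basis among its columns, and let $T\subseteq D$ index the other columns. Put
$$\tau=(\lambda_e)_{e\in T},\qquad F=K(\tau).$$

**Lemma 3.**

(a) *For $h\in K[x]$, the element $h(\lambda)$ is algebraic over $K$ if and only if the gradient of $h$ at $\lambda$ lies in the row space of $J$.*

(b) *The family $\tau$ is a transcendence basis of $L$ over $K$. An element of $L$ that is algebraic over $K$ has the same minimal polynomial over $K$ and over $F$.*

(c) *Let $\bar F\supseteq L$ be an algebraic closure of $F$. Let $\mathcal S\subseteq\bar F^D$ be the set of solutions of (2) with $x_e=\lambda_e$ for all $e\in T$. Then $\mathcal S$ is finite and equals the orbit of $\lambda$ under $\Gamma=\mathrm{Gal}(\bar F/F)$.*

By (c), a polynomial over $F$ vanishes either at all points of $\mathcal S$ or at none, and a test at $\lambda$ tells us which.

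For every node $v$ we maintain a subspace $U_v\subseteq F^V$ that contains $r_v^*$. Here and below, subspaces are extended to $L$ or $\bar F$ as needed. Initially, $U_v$ is spanned by
$$\mathbf 1_v-\sum_{p\to v\,\in\, T\cup D_0}\lambda_{pv}\mathbf 1_p$$
and by the $\mathbf 1_p$ for the remaining parents $p$ of $v$. We then apply the following rule as long as possible, to both orders of the endpoints.

> **Propagation.** If $uv$ is a missing edge with $\langle r_u^*,U_v\rangle=0$ and $\langle U_u,U_v\rangle\ne0$, replace $U_u$ by $\{a\in U_u:\langle a,U_v\rangle=0\}$.

The new space is defined over $F$, contains $r_u^*$, and has smaller dimension. So there are at most $|D|$ steps. The rule generalizes the preliminary identification of van der Zander et al. (2022) and the treatment of rank-one edges by Gupta and Bläser (2024).

From now on, $U_v$ denotes the final space. Put $U_v^0=\{b\in U_v:b[v]=0\}$ and $d_v=\dim U_v^0=\dim U_v-1$. Call a missing edge $uv$ *active* if $\langle U_u,U_v\rangle\neq0$, and let $H$ be the graph on $V$ formed by the active edges. For a connected component $C$ of $H$, let
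$$\kappa_C=\sum_{v\in C}\max\{0,d_v-1\}\le k .$$
A *local solution* of $C$ is a family of vectors $a_v\in U_v$ over $\bar F$, for $v\in C$, such that $a_v[v]=1$ for all $v$ and $\langle a_u,a_v\rangle=0$ for all edges $uv$ of $C$. Let $\mathcal S_C$ be the set of local solutions.

**Lemma 4.**

(a) *If $uv$ is active, the linear form $\langle r_u^*,\cdot\rangle$ is non-zero on $U_v^0$. In particular, $d_v\ge1$.*

(b) *The map $x\mapsto(r_v(x))_{v\in V}$ is a bijection from $\mathcal S$ to $\prod_C\mathcal S_C$. Hence $\Gamma$ acts transitively on each $\mathcal S_C$.*

(c) *If vectors $b_v\in U_v^0$ over $L$, for $v\in C$, satisfy*
$$\langle b_u,r_v^*\rangle+\langle r_u^*,b_v\rangle=0\tag{3}$$
*for all edges $uv$ of $C$, then they are all zero.*

*Proof.* (a) The rule no longer applies, so $\langle r_u^*,U_v\rangle\ne0$. The space $U_v$ is spanned by $r_v^*$ and $U_v^0$, and $\langle r_u^*,r_v^*\rangle=0$.

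(b) Every $x\in\mathcal S$ is conjugate to $\lambda$, so $r_v(x)\in U_v$. Conversely, take one local solution for each component. By the initial choice of the $U_v$, its vectors have the form $r_v(x)$ for a unique $x$, and $x_e=\lambda_e$ for $e\in T$. This $x$ satisfies (2) for active edges by definition, and for the other missing edges because $\langle U_u,U_v\rangle=0$.

(c) Put $b_v=0$ outside $C$. Then (3) holds for all active edges, and it holds for the other missing edges because $\langle U_u,U_v\rangle=0$. So the entries $b_v[p]$, for $p\to v\in D$, form a vector in the kernel of $J$. This vector vanishes on $T$, and the columns outside $T$ are independent. Hence it is zero. ∎

If $C=\{v\}$, then $\mathcal S_C$ is an affine space of dimension $d_v$. It is finite, so $d_v=0$ and $r_v^*$ can be read off $U_v$. It remains to treat components with at least two nodes.

## 5 MISSING CYCLE AND PATH EQUATIONS

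We first bound the number of solutions, using the multihomogeneous Bézout theorem (Morgan and Sommese, 1987) in the following form. Consider $\sum_v d_v$ equations on $\prod_v\mathbb P^{d_v}$, indexed by the edges $uv$ of a graph, where equation $uv$ is bilinear in the factors $u$ and $v$. The number of isolated zeros is at most the coefficient of $\prod_v\alpha_v^{d_v}$ in $\prod_{uv}(\alpha_u+\alpha_v)$. This coefficient counts the orientations of the graph in which every node $v$ has in-degree $d_v$. Bartzos et al. (2020) use the same link to orientations in rigidity theory.

**Theorem 1.** *Every component $C$ has at most $2^{\kappa_C+1}$ local solutions. Consequently, every edge $e$ satisfies $|\mathit{ID}(\lambda_e)|=\infty$ or $|\mathit{ID}(\lambda_e)|\le2^{k+1}$.*

*Proof.* Let $|C|\ge2$, so that $d_v\ge 1$ on $C$. By Lemma 4(c), the linear system (3) has rank $\sum_{v\in C} d_v=|C|+\kappa_C$.

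The rows belonging to a spanning tree of $C$ are independent. Otherwise, consider the forest of edges with a non-zero coefficient in a dependency, and let $v$ be a leaf of it. Only one of these rows involves $b_v$, and its dependence on $b_v$ is non-zero by Lemma 4(a). This is a contradiction.

Extend the spanning tree to a set $E_0$ of $|C|+\kappa_C$ edges with independent rows. Then $(r_v^*)_{v\in C}$ is a nonsingular zero of the square system given by $E_0$. By Lemma 4(b), so is every local solution. Thus $|\mathcal S_C|$ is at most the number of orientations of $(C,E_0)$ with in-degrees $d_v$.

Any two such orientations differ on an edge set in which every node has even degree. The graph $(C,E_0)$ is connected, so it has exactly $2^{|E_0|-|C|+1}=2^{\kappa_C+1}$ such sets. This proves the first claim.

Finally, let $\lambda_e$ be algebraic over $K$, where $e$ points into $C$. By Lemma 3(b) and (c), its degree is the number of values of $x_e$ on $\mathcal S$. This number is at most $|\mathcal S_C|$. ∎

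Next we eliminate the nodes with $d_v=1$. The recursion below is the composition of Möbius transformations used by Gupta and Bläser (2024), written in homogeneous coordinates. It starts from nodes of any dimension.

**Definition 1.** Let $|C|\ge2$. The *anchors* of $C$ are its nodes with $d_v\ge2$. If there is no such node, an arbitrary node is the only anchor. Choose a spanning forest of $C$ in which each tree contains exactly one anchor, which is its root. For each $v\in C$, choose over $F$ a vector $a_v\in U_v$ with $a_v[v]=1$ and a basis $b_{v,1},\dots,b_{v,d_v}$ of $U_v^0$. Introduce unknowns $y=(y_{w,j})$ for the anchors $w$ and $1\le j\le d_w$, and define
$$\rho_v(y)=\begin{cases}a_v+\sum_j y_{v,j}\,b_{v,j}&\text{if $v$ is an anchor,}\\[1mm] \langle\rho_u(y),b_{v,1}\rangle\,a_v-\langle\rho_u(y),a_v\rangle\,b_{v,1}&\text{if $u$ precedes $v$ in the forest.}\end{cases}$$
Put $q_v(y)=\rho_v(y)[v]$, and put $g_{uv}(y)=\langle\rho_u(y),\rho_v(y)\rangle$ for each edge $uv$ of $C$.

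Let $m$ be the number of unknowns. Since $d\le2(d-1)$ for $d\ge2$, we have $m\le\max\{1,2\kappa_C\}$. The entries of every $\rho_v$ have degree at most one in $y$, however deep the forest is. So the $g_{uv}$ have degree at most two.

For a forest edge, $g_{uv}$ is identically zero. Every other edge of $C$ closes either a missing cycle or a missing path between two anchors. Let $y^*\in L^m$ be defined by $\rho_w(y^*)=r_w^*$ for all anchors $w$.

**Theorem 2.** *The map $y\mapsto(\rho_v(y)/q_v(y))_{v\in C}$ is a bijection from*
$$\mathcal Y=\{y\in\bar F^m:\ g_{uv}(y)=0\text{ for all edges }uv\text{ of }C,\ \ q_v(y)\ne0\text{ for all }v\in C\}$$
*to $\mathcal S_C$. It sends $y^*$ to $(r_v^*)_{v\in C}$. The Jacobian matrix of the $g_{uv}$ at $y^*$ has rank $m$.*

*Proof.* The images are local solutions. The map is injective because $y$ can be read off the anchors.

We show by induction along the forest that $\rho_v(y^*)=q_v(y^*)\,r_v^*$ and $q_v(y^*)\ne0$. This is clear for anchors. If $u$ precedes $v$, then
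$$q_v(y^*)=q_u(y^*)\,\langle r_u^*,b_{v,1}\rangle\ne0$$
by Lemma 4(a). Both $\rho_v(y^*)$ and $r_v^*$ lie in the kernel of the non-zero form $\langle r_u^*,\cdot\rangle$ on the plane $U_v$. Hence they are proportional, which completes the induction.

So $y^*\in\mathcal Y$ is mapped to $(r_v^*)_{v\in C}$. The map commutes with $\Gamma$, which is transitive on $\mathcal S_C$. Therefore it is surjective.

Now let $\eta$ be in the kernel of the Jacobian matrix at $y^*$. Let $b_v\in U_v^0$ be the derivative of $\rho_v/q_v$ at $y^*$ in direction $\eta$. Both $g_{uv}$ and its derivative in direction $\eta$ vanish at $y^*$. Differentiating
$$\langle\rho_u/q_u,\ \rho_v/q_v\rangle=g_{uv}/(q_uq_v)$$
therefore gives (3). By Lemma 4(c), all $b_v$ are zero. At the anchors, this says $\eta=0$. ∎

## 6 THE ALGORITHM

By Theorem 2, we can select $m$ of the $g_{uv}$ that have $y^*$ as a nonsingular zero. This subsystem may have further zeros, even infinitely many. The next lemma produces a finite set of candidates that contains $y^*$. Its proof in the appendix combines a perturbation in the style of Canny (1990) with the rational univariate representation of Rouillier (1999).

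**Lemma 5.** *Let $g_1,\dots,g_m\in F[y_1,\dots,y_m]$ have degree at most two. Let $y^*\in L^m$ be a common zero at which their Jacobian matrix is invertible. With $2^{O(m)}$ operations, one can compute $c\in\mathbb Z^m$ and polynomials $P,Q_1,\dots,Q_m\in F[Z]$ of degree at most $3^m$ such that $\zeta^*=c\cdot y^*$ satisfies*
$$P(\zeta^*)=0,\qquad P'(\zeta^*)\ne0,\qquad Q_i(\zeta^*)=y_i^*\,P'(\zeta^*)\quad(1\le i\le m).\tag{4}$$
*The point $y^*$ is used only to make decisions.*

The spurious candidates are removed by gcd computations in $F[Z]$. Let $P_0=P/\gcd(P,P')$ and $P_1=P_0/\gcd(P_0,P')$. Then $P_1$ is squarefree, and its roots are the simple roots of $P$. So $P'$ is invertible modulo $P_1$. Define $Y=(Y_1,\dots,Y_m)$ by $Y_i=Q_i/P'\bmod P_1$, and put
$$P_2=\gcd\big(P_1,\ Z-c\cdot Y,\ g_{uv}(Y)\text{ for all edges }uv\text{ of }C\big),\qquad P_C=\frac{P_2}{\gcd\big(P_2,\prod_{v\in C}q_v(Y)\big)}.\tag{5}$$
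For each directed edge $p\to v$ with $v\in C$, let
$$X_{pv}=-\rho_v(Y)[p]\,/\,q_v(Y)\bmod P_C.\tag{6}$$

**Lemma 6.** *The polynomial $P_C$ is irreducible over $F$, and $\zeta\mapsto Y(\zeta)$ is a bijection from its roots to $\mathcal Y$. Moreover, $\zeta^*$ is a root and $X_{pv}(\zeta^*)=\lambda_{pv}$.*

*Proof.* By (5), the roots of $P_C$ are those roots $\zeta$ of $P_1$ for which $Y(\zeta)\in\mathcal Y$ and $c\cdot Y(\zeta)=\zeta$. The last condition makes the map injective. By (4) and Theorem 2, $\zeta^*$ is a root with $Y(\zeta^*)=y^*$, and $X_{pv}(\zeta^*)=\lambda_{pv}$.

The conjugates of $\zeta^*$ are roots as well. They are mapped onto the orbit of $y^*$, which is all of $\mathcal Y$. Hence the map is bijective, and every root is conjugate to $\zeta^*$. Since $P_C$ is squarefree, it is irreducible. ∎

The minimal polynomial of $\lambda_{pv}$ over $F$ is thus given by the first linear dependency among $1,X_{pv},X_{pv}^2,\dots$ modulo $P_C$.

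**Algorithm 1: NearTreeID**

```
input:  acyclic mixed graph G = (V,D,B), formulas for the edges in D0
output: ID[e] for every e in D and, if it is finite, a polynomial mu[e]

 1  compute the Jacobian J and choose T
 2  for each e in D:
 3      if the unit vector of e is not in the row space of J: ID[e] <- infinity
 4  initialize the spaces U_v and propagate as long as possible
 5  for each component C of the graph H of active edges:
 6      if C = {v}: read the effects on v off U_v
 7      else:
 8          compute rho_v, q_v, g_uv                     // Definition 1
 9          select m of the g_uv with invertible Jacobian at y*
10          compute c, P, Q_1, ..., Q_m                  // Lemma 5
11          compute P_C and the X_e                      // (5) and (6)
12      for each directed edge e into C not marked in line 3:
13          mu[e] <- minimal polynomial of lambda_e over F
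14          ID[e] <- degree of mu[e]
15  replace tau by random integers in the coefficients of all mu[e]
```

**Theorem 3.** *Let $\mathcal G$ be an acyclic mixed graph with $n$ nodes and excess $k$. With probability at least $1-2^{-n}$, NearTreeID halts in time $2^{O(k)}n^{O(1)}$ and returns $|\mathit{ID}(\lambda_e)|$ for every $e\in D$. Whenever this number is finite, it also returns formulas in $\Sigma$ for the coefficients of the minimal polynomial of $\lambda_e$ over $K$. In particular, it returns an identifying formula for every identifiable effect.*

*Proof.* Suppose first that all zero tests are answered correctly. By Lemma 3(a), line 3 marks exactly the effects of infinite degree. For each other effect, line 13 finds the minimal polynomial over $F$, by Lemma 6 or by line 6. By Lemma 3(b), this is the minimal polynomial over $K$.

Computing $\Sigma$ and executing lines 1–9 takes $n^{O(1)}$ operations of linear algebra. Line 10 takes $2^{O(m)}$ operations per component. Lines 11–14 handle polynomials of degree $2^{O(m)}$, where products are reduced modulo $P_1$ or $P_C$. As $m\le\max\{1,2k\}$, the total is $S=2^{O(k)}n^{O(1)}$ operations. Lemma 1 gives the running time.

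It remains to justify line 15. The coefficients are computed from $\Sigma$, $\tau$, and rational constants, since all other uses of $\theta$ only serve to make decisions. So each coefficient $\beta\in K$ is obtained as $a(\sigma,\tau)/b(\sigma,\tau)$, with division-free circuits $a,b$ of size $O(S)$ and $b(\sigma,\tau)\neq0$.

Since $\tau$ is algebraically independent over $K$, the identity $a(\sigma,z)=\beta\,b(\sigma,z)$ holds in the polynomial ring $K[z]$. We may therefore replace $\tau$ by any integer vector at which $b(\sigma,z)$ does not vanish. This polynomial is non-zero and has degree $2^{O(S)}$. By the Schwartz–Zippel lemma, random integers with $O(S+n)$ bits work for all coefficients at once with probability at least $1-2^{-n-1}$. ∎

The proof shows that the exponent depends only on $\max_C\kappa_C$, which can be much smaller than $k$.

The HTC algorithm runs in polynomial time and identifies effects by solving linear systems one after another, so its formulas have polynomial size. Taking its output as $D_0$ gives the following.

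**Corollary 1.** *The identification problem can be solved completely in randomized polynomial time for all acyclic graphs in which the edges left unidentified by HTC have excess $O(\log n)$.*

We can also treat quantities that depend on many edges. An example is the total effect of $u$ on $v$, which is the entry $(u,v)$ of $(I-\Lambda)^{-1}$. Although $\mathcal S$ may have exponentially many points even for $k=0$, it suffices to vary one component at a time.

**Proposition 1.** *Let $\psi$ be a polynomial in $\theta$ given by an arithmetic circuit of size $s$. Whether $\psi$ is identifiable can be decided in randomized time $2^{O(k)}(n+s)^{O(1)}$.*

*Proof.* Replace each $\lambda_e$ by $x_e$ and each $\omega_{uv}$ by $\langle r_u(x),r_v(x)\rangle$. This gives a circuit for some $h\in K[x]$ with $h(\lambda)=\psi$. We test two conditions:

1. $\psi$ is algebraic over $K$.
2. For every component $C$, we have $h(x)=\psi$ for all $x\in\mathcal S$ that agree with $\lambda$ on the edges into nodes outside $C$.

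The first is decided by Lemma 3(a). The second is trivial if $|C|=1$. Otherwise, substitute $X_e$ for the edges into $C$ and $\lambda_e$ for all other edges, and evaluate $h$ in $L[Z]/(P_C)$. By Lemmas 4(b) and 6, the condition holds for $C$ exactly if the result is $\psi$.

If $\psi\in K$, then $h-\psi\in K[x]$ vanishes at $\lambda$, and hence on $\mathcal S$. So both conditions hold.

Conversely, assume both. Applying $\Gamma$ to the second condition shows that $h$ takes equal values at *any* two points of $\mathcal S$ that differ in only one component. By Lemma 4(b), any two points are joined by a sequence of such changes. So $h$ is constant on $\mathcal S$. Thus $\psi$ is fixed by $\Gamma$ and lies in $F$. By the first condition and Lemma 3(b), it lies in $K$. ∎

## 7 EXAMPLES

### 7.1 Trees

If $k=0$, each component with an edge has one anchor and one unknown. The $g_{uv}$ are then the quadratic equations of missing cycles, written in the coordinate of the anchor, and $P_C$ has degree one or two. One root of $P_C$ lies in $L$, so both do. Hence all points of $\mathcal S$ are real for generic real parameters.

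### 7.2 Graphs with One Node of In-degree Two

Let $\mathcal M=(W,E)$ be a simple undirected graph with non-negative integers $d=(d_v)_{v\in W}$. We construct a mixed graph $\mathcal G(\mathcal M,d)$ as follows. Give every $v\in W$ exactly $d_v$ new parents that have no other directed edges. Join all pairs of nodes by bidirected edges, except for the pairs in $E$. Dörfler et al. (2024) also use such private parents to decouple the coefficients of the equations. The next lemma is proved in the appendix.

**Lemma 7.** *Suppose $\mathcal M$ has exactly $N>0$ orientations with in-degrees $d$.*

(a) *For $\mathcal G(\mathcal M,d)$, the system (2) has exactly $N$ solutions over $\bar K$.*

(b) *Let $W_0\subseteq W$ be non-empty, and suppose that any two of these solutions differ in $r_v$ for some $v\in W_0$. Add to $\mathcal M$ a node $z$ that is adjacent to all of $W_0$, and put $d_z=|W_0|$. In the resulting mixed graph, $|\mathit{ID}(\lambda_{pz})|=N$ for every parent $p$ of $z$.*

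Take $W=\{w,a,b,c\}$ with $d_w=2$ and $d_a=d_b=d_c=1$, so that $k=1$. First let $E$ contain all pairs except $bc$. An orientation with these in-degrees is determined by the edge that enters $a$, and all three choices are possible. So $[L:K]=3$, and some effect has exactly three solutions. The square-root expressions that suffice for trees cannot represent it.

Now let $E$ contain all six pairs. HTC identifies no edge: the only possible instruments for a node of $W$ are the other nodes of $W$, and it reaches each of them by a half-trek. The missing cycle $a,b,c$ has two solutions by Lemma 7(a). Write the second one as
$$r_v=r_v^*+\delta_v\mathbf 1_{p_v}\qquad(v=a,b,c),$$
where $p_v$ is the parent of $v$. If one $\delta_v$ were zero, the equations of the cycle would force the others to be zero as well. So all are non-zero.

Let $p_1,p_2$ be the parents of $w$, and write $r_w=r_w^*+t_1\mathbf 1_{p_1}+t_2\mathbf 1_{p_2}$. The remaining equations are
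$$\delta_v\,\omega_{p_vw}+t_1\langle r_v,\mathbf 1_{p_1}\rangle+t_2\langle r_v,\mathbf 1_{p_2}\rangle=0\qquad(v=a,b,c).$$
The three indeterminates $\omega_{p_vw}$ occur neither in the $\delta_v$ nor in the coefficients of $t_1,t_2$. Hence these three equations in two unknowns have no solution.

For the true solution of the cycle, the coefficient matrix is $(\omega_{vp_i})$ and has rank two, so $t_1=t_2=0$. Thus all effects are identifiable. It is the node with two parents that rules out the second solution of the cycle.

### 7.3 Graphs with Many Solutions

The randomized exponential time hypothesis (rETH) states that, for some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $2^{\gamma\nu}$. Under rETH, the perfect matchings of a simple bipartite graph with $\ell$ edges cannot be counted in time $2^{o(\ell)}$ (Dell et al., 2014, Theorem 1.3(iii)).

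**Theorem 4.**

(a) *For every $k\ge0$, there is a graph of excess $k$ with an edge $e$ such that $|\mathit{ID}(\lambda_e)|=2^{k+1}$.*

(b) *Computing $|\mathit{ID}(\lambda_e)|$ is #P-hard. Under rETH, no randomized algorithm computes it in time $2^{o(k)}n^{O(1)}$.*

*Proof.* (a) Let $\mathcal M$ consist of $k+1$ triangles that share one node $w$. Put $d_w=k+1$ and $d_v=1$ for all other nodes. Each triangle must be oriented cyclically, so $N=2^{k+1}$.

For $v\neq w$ with parent $p$, the equation $\langle r_w,r_v\rangle=0$ is linear in $x_{pv}$ with coefficient $-\langle r_w,\mathbf 1_p\rangle$. At $\lambda$ this coefficient is $-\omega_{wp}\ne0$, so it is non-zero at every solution. Hence $r_w$ determines the solution. Apply Lemma 7(b) with $W_0=\{w\}$. The new node has one parent, so the excess is $k$.

(b) Let $\mathcal M$ be bipartite with sides $W_1,W_2$ and $\ell\geq 1$ edges. We may assume that it has a perfect matching, as this can be checked in polynomial time. Put $d_v=1$ on $W_1$ and $d_v=\deg(v)-1$ on $W_2$. An orientation has these in-degrees exactly if the edges pointing into $W_1$ form a perfect matching.

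Lemma 7(b) with $W_0=W$ now gives an edge whose degree of identifiability is the number of perfect matchings. The graph has $O(\ell)$ nodes and excess $O(\ell)$. The claims follow from the #P-hardness of counting perfect matchings (Valiant, 1979) and from the bound of Dell et al. ∎

## 8 CONCLUSIONS

The missing cycle method extends to a complete algorithm for all acyclic graphs. Each directed edge beyond a tree at most doubles the bound on the number of solutions and adds at most two unknowns to the quadratic equations.

Several questions remain open. Our algorithm relies on PIT, and a graphical criterion like that of van der Zander (2027) is unknown even for $k=1$. The lower bound concerns counting the solutions, so merely deciding identifiability might be faster. We have also not decided which solutions are real when $k\ge1$. Finally, we have not optimized the constant in the exponent or studied the numerical stability of the formulas.

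## A MISSING PROOFS

### A.1 Proof of Lemma 2

Let $s$ be a symmetric matrix of new indeterminates, and let $X$ be the matrix with entries $x_{pv}$. Put $o=(I-X)^Ts(I-X)$. As $X$ is nilpotent, $(I-X)^{-1}$ has polynomial entries. So the $x_e$ and the $o_{uv}$ with $u\le v$ are free generators of the ring $\mathbb Q[x,s]$.

The substitution $x\mapsto\lambda$, $s\mapsto\Sigma$ sends $o$ to $\Omega$. The entries of $\theta$ are independent, so its kernel is generated by the $o_{uv}$ of the missing edges.

Let $h\in K[x]$ vanish at $\lambda$. After clearing denominators, $h$ arises from some $\tilde h\in\mathbb Q[x,s]$ by setting $s=\Sigma$. This $\tilde h$ lies in the kernel, so it is a combination of those $o_{uv}$. Setting $s=\Sigma$ turns $o_{uv}$ into $f_{uv}$. Conversely, every $f_{uv}$ vanishes at $\lambda$. ∎

### A.2 Proof of Lemma 3

By Lemma 2, $L$ is the field of fractions of $K[x]/(f_{uv})$. Hence the space of Kähler differentials of $L$ over $K$ is $L^D$ modulo the row space of $J$. The differential of $h(\lambda)$ is the class of the gradient of $h$ at $\lambda$.

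In characteristic zero, a family is a transcendence basis exactly if its differentials form a basis (Eisenbud, 1995, Theorem 16.14). In particular, an element is algebraic exactly if its differential is zero. This proves (a).

The columns outside $T$ form a column basis of $J$, so the unit vectors indexed by $T$ form a basis of the quotient. Thus $\tau$ is a transcendence basis. An irreducible polynomial stays irreducible over a purely transcendental extension. This proves (b).

For (c), let $\mathfrak a\subseteq F[x]$ be generated by the $f_{uv}$ and the $x_e-\lambda_e$ with $e\in T$. Let $h\in F[x]$ vanish at $\lambda$. After clearing denominators, its coefficients lie in $K[\tau]$. Modulo $\mathfrak a$, we may replace each $\lambda_e$, $e\in T$, by $x_e$. The result lies in $K[x]$ and vanishes at $\lambda$, so it belongs to $\mathfrak a$ by Lemma 2.

Therefore $F[x]/\mathfrak a\cong F[\lambda]=L$, which is a finite extension of $F$. The zeros of $\mathfrak a$ correspond to the $F$-embeddings of $L$ into $\bar F$. So they are exactly the conjugates of $\lambda$. ∎

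### A.3 Proof of Lemma 5

*The perturbed system.* Let $t$ be a new indeterminate and $h_i=y_i^3-t\,g_i$. In a degree order, the leading monomials $y_i^3$ are pairwise coprime. So the $h_i$ form a Gröbner basis over $F(t)$, and the $3^m$ monomials with all exponents at most two form a basis of $F(t)[y]/(h_1,\dots,h_m)$.

There are at most $2^{3m+1}$ monomials of degree at most $2m+1$. We compute their normal forms in order of increasing degree, using the replacement $y_i^3\to t\,g_i$, which lowers the degree. With $2^{O(m)}$ operations, this yields the matrices $M_i$ of multiplication by $y_i$. Their entries are polynomials in $t$ of degree at most $2m+1$. For indeterminates $c=(c_1,\dots,c_m)$, put
$$\chi(t,c,Z)=\det\Big(Z\,I-\sum_i c_iM_i\Big),$$
and let $R(c,Z)$ be the leading coefficient of $\chi$ as a polynomial in $t$.

*The factors of $R$.* We work in the algebraically closed field of Puiseux series in $\epsilon=1/t$ over $\bar F$. By Stickelberger's theorem (Cox et al., 2005, Chapter 4, §2),
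$$\chi=\prod_\xi(Z-c\cdot\xi),$$
where $\xi$ runs over the $3^m$ zeros of the polynomials $g_i-\epsilon y_i^3$, counted with multiplicity.

So $R$ is the product of the lowest-order coefficients of these factors with respect to $\epsilon$. If no coordinate of $\xi$ has negative order, this coefficient is $Z-c\cdot\xi(0)$. Otherwise it is $-c\cdot\xi'$ for a non-zero vector $\xi'\in\bar F^m$.

The Jacobian matrix of the $g_i$ is invertible at $y^*$. By Hensel's lemma, exactly one zero $\xi$ has $\xi(0)=y^*$, and it has multiplicity one. Hence
$$R(c,Z)=(Z-c\cdot y^*)\,R_1(c,Z),\tag{7}$$
where $R_1(c,c\cdot y^*)$ is a product of $3^m-1$ non-zero linear forms in $c$.

*The choice of $c$.* A non-zero linear form vanishes at $(1,j,\dots,j^{m-1})$ for at most $m-1$ integers $j$. So some $j\in\{1,\dots,m3^m\}$ gives a vector $c$ with $R_1(c,c\cdot y^*)\ne0$. Call such a vector *good*.

For each of these $m3^m$ vectors $c$, let $P(Z)$ be the leading coefficient in $t$ of the specialized polynomial $\chi(t,c,Z)$. Let $Q_i(Z)$ be the coefficient of the same power of $t$ in $-\partial\chi/\partial c_i$ at $c$. We test (4) and return the first $c$ that passes.

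A good $c$ passes. Indeed, $R(c,Z)\neq0$ by (7), so $P=R(c,Z)$ and $Q_i=-(\partial R/\partial c_i)(c,Z)$. Differentiating (7) at $Z=\zeta^*$ gives
$$P'(\zeta^*)=R_1(c,\zeta^*)\ne0,\qquad Q_i(\zeta^*)=y_i^*\,R_1(c,\zeta^*).$$

*The cost.* For fixed $c$, we obtain $\chi$ and $\partial\chi/\partial c_i$ by replacing $c_i$ with $c_i+\delta$ and computing a characteristic polynomial over $F[t][\delta]/(\delta^2)$. The division-free algorithm of Berkowitz (1984) does this with $2^{O(m)}$ ring operations on polynomials of degree $2^{O(m)}$. The total is $2^{O(m)}$ operations, and $y^*$ enters only the test (4). ∎

### A.4 Proof of Lemma 7

(a) Since $N>0$, we have $\sum_v d_v=|E|$. The sets $A_v=\{v\}\cup\mathit{Pa}(v)$, for $v\in W$, are pairwise disjoint. Replace $\Sigma$ in (2) by a generic complex symmetric matrix $s$. The equation of $uv\in E$ is then a bilinear form on $\mathbb P^{d_u}\times\mathbb P^{d_v}$ with coefficient matrix $s[A_u,A_v]$. These blocks have no entries in common, so the forms are independent and generic.

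The corresponding linear systems have no base points. By Bertini's theorem, the $|E|$ hypersurfaces meet transversally in $\prod_v\mathbb P^{d_v}$, and their intersection avoids the hyperplanes $r_v[v]=0$. The number of intersection points is the Bézout number $N$. So (2) has exactly $N$ solutions for generic $s$.

Any such solution, written as a matrix $X$, represents $s$ in the form (1), with $\Lambda=X$ and $\Omega=(I-X)^Ts(I-X)$. Hence the image of (1) is dense, and the $\sigma_{uv}$ are algebraically independent. The count for generic $s$ is therefore the count over $\bar K$.

(b) All edges at $z$ must be oriented towards $z$, so the new graph also has $N$ orientations. By the proof of (a), we may again work with a generic $s$. A solution consists of one of the $N$ old solutions and a solution of the square linear system
$$\langle r_u,r_z\rangle=0\qquad(u\in W_0)$$
for the effects on $z$. The blocks $s[A_u,A_z]$ do not occur in the old equations.

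Fix a parent $p$ of $z$ and two old solutions $r,r'$. Choose $v\in W_0$ with $r_v\ne r'_v$, and a bijection $\pi:W_0\to\mathit{Pa}(z)$ with $\pi(v)=p$. We exhibit special blocks that separate $r$ and $r'$.

- For $u\ne v$, let $s[A_u,A_z]$ have a single non-zero entry, at position $(u,\pi(u))$. The equation of $u$ then reads $x_{\pi(u)z}=0$ for both $r$ and $r'$.
- The vectors $r_v$ and $r'_v$ are distinct and have the entry 1 at $v$, so they are linearly independent. We can thus choose $s[A_v,A_z]$ such that the equation of $v$ reads $x_{pz}=0$ for $r$ and $x_{pz}=1$ for $r'$.

For these blocks, both linear systems are nonsingular and give different values of $x_{pz}$. This is a Zariski-open condition, so it holds for generic blocks, simultaneously for all pairs of old solutions. Hence $x_{pz}$ takes exactly $N$ values. ∎
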